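\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Root}{\mathrm{Root}}
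\newcommand{\miss}{\mathrm{miss}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\fs}{f^{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Multicalibration with an ERM Oracle:\\ A Short Proof by Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration requires a predictor to be nearly unbiased, at each of its
values, on each subpopulation in a class. \citet{oko} proved that error $\eps$
costs $\widetilde\Theta(d/\eps^3)$ samples when a class of VC dimension $d$ is
available only through polynomially many calls to an empirical risk
minimization (ERM) oracle. The lower bound there needs $d$ to be at least about
$1/\eps$. We give short proofs of both bounds from textbook facts. Each draws
signs at random and applies Khintchine's inequality. In the upper bound, a
single potential function takes the place of Hadamard tests, a family of online
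learners, and exponential weights. In the lower bound, a product of nets for
halfspaces hides the informative members of the class from the oracle. The
lower bound also becomes stronger: it loses one logarithmic factor instead of
five, and it holds as soon as $d$ is of order $\log(1/\eps)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a lender attaches a probability of default to each loan. If one in
ten of the loans marked $0.1$ defaults, the number looks trustworthy. Yet it
may overstate the risk of young borrowers and understate that of the
self-employed. Multicalibration \citep{hkrr} excludes such cancellations for a
whole class of groups. Each group is encoded by an \emph{auditor}
$h:\cX\to\{\pm1\}$ from a class $\cH$. A prediction $V$ with finitely many
values, made from an input $X$ with outcome $Y\in[0,1]$, has
\emph{multicalibration error}
\begin{equation}
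  \label{eq:mc}
  \MC=\sup_{h\in\cH}\ \sum_v\Bigl|\E\bigl[h(X)\one\{V=v\}(v-Y)\bigr]\Bigr|.
\end{equation}

One would like a learner that needs few \emph{samples}, that touches $\cH$ only
through an \emph{ERM oracle}, and whose predictor is \emph{deterministic}. The
main theorem of \citet[Theorem~1.1]{oko} provides such a learner and shows that
its sample size is nearly optimal. Its proof is long. The upper bound runs an
online learner for each signed row of a Hadamard matrix and combines the
learners by exponential weights. It needs a high-probability form of a regret
theorem of \citet{bh}, two of whose lemmas it imports, and it derandomizes the
output by a chaining argument. The lower bound uses three kinds of auditors, a
dyadic decomposition, a random code analyzed by tilting, an estimate of the
posterior, and a case analysis of oracle queries. Two questions suggest
themselves.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
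\item \emph{Can the upper bound be proved with one potential function and no
  imported regret analysis?}
\item \emph{Is there an elementary reason for the lower bound, and does it
  persist when $d\ll1/\eps$?}
\end{enumerate}
The answer to both is yes. The range $d\ll1/\eps$ was posed as an open problem
by \citet{oko}.

\subsection{Main results}
\label{sec:results}

Let $\cH\subseteq\{\pm1\}^{\cX}$ have VC dimension at most $d$, where $d\ge1$.
Samples are drawn independently from an unknown distribution on
$\cX\times[0,1]$. We keep the oracle model of \citet{oko}
(Definitions~\ref{def:erm} and~\ref{def:bb}), together with the convention that
$\wtO$ and $\widetilde\Omega$ suppress polylogarithmic factors in $d$,
$1/\eps$, and $1/\delta$.

\begin{theorem}[Multicalibration with an ERM oracle]
\label{thm:main}
\mbox{}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Upper bound.} Let $\eps,\delta\in(0,1)$. From
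  $\wtO((d+\log(1/\delta))/\eps^3)$ samples and
  $\wtO((d+\log(1/\delta))/\eps^6)$ calls to a weighted ERM oracle for $\cH$,
  one can compute a randomized predictor that has $\MC\le\eps$ with
  probability at least $1-\delta$. Given a computable total order on $\cX$,
  the same holds for a deterministic predictor.
\item \emph{Lower bound.} There are absolute constants $c,C_1>0$ with the
  following property. Let $\eps\le1/512$, $q\ge1$, and
  $d\ge C_1\log(qd/\eps)$. A $q$-query black-box ERM learner that achieves
  $\MC\le\eps$ with probability at least $2/3$, for all classes of VC
  dimension at most $d$ and all distributions, needs at least
  \[
    \frac{c\,d}{\eps^3\log(qd/\eps)}
  \]
  samples.
\end{enumerate}
\end{theorem}

Part~(a) is the upper bound of \citet{oko}, and the predictors can be evaluated
as efficiently as they can there (Remark~\ref{rem:output}). To compare
part~(b), let $q\le(d/\eps)^\kappa$ and $d\le\eps^{-\kappa}$ for a constant
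$\kappa$. Then $\log(qd/\eps)\le(\kappa+1)^2\log(1/\eps)$, so we obtain
$\Omega_\kappa(d/(\eps^3\log(1/\eps)))$ samples whenever
$d\ge C_1(\kappa+1)^2\log(1/\eps)$. The original bound has $\log^5(1/\eps)$ in
the denominator and requires $d=\Omega_\kappa(\eps^{-1}\log(1/\eps))$. Thus
Theorem~\ref{thm:main} contains the whole of the original theorem. We do not
revisit that paper's separate theorems on swap multicalibration and error
estimation.

\subsection{Related work}
\label{sec:related}

\paragraph{Sample complexity and deterministic predictors.}
\citet{clnr} established the rate $\eps^{-3}$ for finite classes. \citet{nr}
attained it with deterministic predictors, by confining forecasts to confidence
intervals and fixing one random seed on each cell of a partition.
Section~\ref{sec:det} is their construction. From the upper bound of
\citet{oko} we keep three ideas: using a perturbed leader to search over
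auditors, paying for a passage from the $\ell_2$ norm to the $\ell_1$ norm, and
measuring residuals at the mean of the forecast. Choosing forecasts by finding
a root is classical \citep{fv,vts,kf}.

\paragraph{Oracle-efficient online learning.}
\citet{bh} proved that follow-the-perturbed-leader \citep{kv}, with Gaussian
noise on the observed inputs, has expected regret $\wtO(\sqrt{Td})$ for
independent inputs and adversarial labels. The high-probability version of
\citet{oko} is used again, as a black box, by \citet{oko2}. \citet{vbrs}
analyze Gaussian perturbations differently and allow smoothed inputs, but their
bound has $d$ in place of $\sqrt d$, which is too large for our purpose.

Lemma~\ref{lem:step} and Appendix~\ref{app:stab} are a shortened variant of the
argument of \citet{bh}. Its plan is theirs, and so is its central observation:
the inputs at which the noise opposes the leader act as a held-out sample. We
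change two things. Laplace noise turns the estimate on the observed inputs into
an identity. Feedback in $\{\pm1\}$ lets a union bound replace their change of
measure, and makes the conclusion uniform over all feedback.

\paragraph{Lower bounds.}
Planting auditors among decoys, and coupling the learner with a run that sees
only the decoys, is the strategy of \citet{oko}, in the tradition of
\citet{hk}. That paper also gives its planted auditors random signs. Using
auditors to force predictions close to the true means goes back to
\citet{clnr-online,clnr}. Our contributions are the product class of decoys and
the single inequality of Lemma~\ref{lem:detect}.

\subsection{Technical overview}
\label{sec:overview}

\paragraph{The obstacle.}
For a predictor with $m$ values, an auditor $h$ has a vector $b_h\in\R^m$ of
biases, and \eqref{eq:mc} is the maximum of $\langle\sigma,b_h\rangle$ over $h$
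and over sign patterns $\sigma\in\{\pm1\}^m$. The oracle can maximize over $h$
for a given $\sigma$, but it cannot maximize over $\sigma$.

\paragraph{The upper bound.}
We average over $\sigma$. By Khintchine's inequality,
$\|b_h\|_1\le2\sqrt m\,\E_\sigma|\langle\sigma,b_h\rangle|$. Hadamard tests
lose the same factor, up to a constant, but they leave a maximum over tests,
which calls for a second layer of online learning. An average can simply be
sampled. Our potential is the expected value of one ERM problem, with a random
sign pattern and random noise in its weights. Forecasts are chosen to cancel
its first-order growth. The remaining growth comes from inputs at which the ERM
problem is nearly tied, and totals $\wtO(\sqrt{Td})$ over $T$ samples. The
error is therefore $\wtO(\sqrt{md/T}+1/m)$, and we take $m$ of order $1/\eps$.

\paragraph{The lower bound.}
The inputs form a table with about $1/\eps$ rows and about $d$ columns. Each
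row has two possible mean outcomes, at distance about $\eps$, and each input
secretly takes one of them. A planted auditor is a random sign function of the
true mean. By Khintchine's inequality, passing its audit requires identifying
most of the means, which takes about $d/\eps^3$ samples. Each column of a
planted auditor is a uniform sign vector, so it rarely beats a fixed net for
halfspaces in a given direction. The decoys are all tables whose columns lie in
this net. They match or beat the planted auditors column by column, so the
oracle never has to return one.

\subsection{Paper organization}

Section~\ref{sec:prelims} fixes the model and the tools. Section~\ref{sec:mc}
constructs the randomized predictor and proves the lower bound.
Section~\ref{sec:det} removes the randomness from the predictor and completes
the proof of Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists open
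problems. Appendix~\ref{app:stab} contains the one deferred proof, that of
Proposition~\ref{prop:stab}.

\section{Setting and definitions}
\label{sec:prelims}

\paragraph{Notation.}
Let $P$ be the law of $X$, let $\fs(x)=\E[Y\mid X=x]$, and let
$[n]=\{1,\dots,n\}$. Logarithms are natural, and $C$ stands for an absolute
constant that may vary from line to line. As in \citet{oko}, we take for
granted the usual measurability conditions on $\cH$ and, when $\cX$ is ordered,
on its intervals.

\subsection{Predictors and oracles}

A \emph{randomized predictor} $Q$ assigns to each input $x$ a distribution
$Q_x$ on a common finite subset of $[0,1]$. Its prediction $V\sim Q_X$ is
independent of $Y$ given $X$. It is \emph{deterministic} if every $Q_x$ is a
point mass. Choosing a sign $\sigma(v)$ for each absolute value in
\eqref{eq:mc} gives
\begin{equation}
  \label{eq:signed}
  \MC=\sup_{h,\sigma}\ \E\bigl[h(X)\,\sigma(V)\,(V-\fs(X))\bigr].
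\end{equation}

\begin{definition}[Weighted ERM oracle]
\label{def:erm}
Given a finite list of points $x_s$ with weights $w_s\in\R$, the oracle returns
a maximizer of $\sum_sw_sh(x_s)$ over $h\in\cH$. Which maximizer it returns may
depend on the list and on independent randomness. Its answers can be stored and
evaluated anywhere.
\end{definition}

\begin{definition}[Black-box ERM learner]
\label{def:bb}
A \emph{$q$-query black-box ERM learner} sees $n$ samples, makes at most $q$
adaptive oracle calls, and outputs a randomized predictor. Its computation is
unrestricted, but apart from the bound $d$, the answers are its only
information about $\cH$. It must succeed however the oracle breaks ties.
\end{definition}

\subsection{Standard tools}

Besides the inequalities of Hoeffding, Azuma, and Pinsker, we use the following
classical facts.

\begin{fact}[Moments]
\label{fact:mom}
\mbox{}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
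\item For $b\in\R^m$ and uniform $\sigma\in\{\pm1\}^m$, we have
  $\E|\langle\sigma,b\rangle|\ge\|b\|_2/2$
  \citep[Khintchine's inequality; see][]{szarek}.
\item Let each of $\Sigma_1,\dots,\Sigma_N$ be a sum of independent centered
  terms, the $i$th of which lies in an interval of length $2\gamma_i$. Then
  $\E\max_j\Sigma_j\le\|\gamma\|_2\sqrt{2\log N}$ \citep[Chapter~2]{blm}.
\end{enumerate}
\end{fact}

\begin{fact}[VC classes]
\label{fact:vc}
Let $d'\ge1$ and $\rho,\zeta\in(0,1)$, and let $P$ be any distribution.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A class of VC dimension at most $d'$ has at most $(en)^{d'}$ patterns on
  any $n\ge1$ points \citep{sauer}. It has a subset of size at most
  $(C/\rho)^{d'}$ such that each member of the class agrees with some member
  of the subset outside a set of $P$-mass at most $\rho$ \citep{haussler}.
\item Suppose that a family of sets has at most $(en)^{d'}$ patterns on any $n$
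  points, for every $n\ge1$. Let $n_U$ count how many of $n$ independent draws
  from $P$ fall in $U$, and let $\lambda=d'\log(en)+\log(1/\zeta)$. With
  probability at least $1-\zeta$, every $U$ in the family satisfies
  \[
    n_U\le2nP(U)+C\lambda\qquad\text{and}\qquad nP(U)\le2n_U+C\lambda
  \]
  \citep[relative deviations; see][Theorem~5.1]{bbl}.
\end{enumerate}
\end{fact}

\subsection{Perturbed leaders}
\label{sec:leaders}

For the upper bound we assume that $\cH=-\cH$. Passing to $\cH\cup(-\cH)$
leaves \eqref{eq:mc} unchanged, raises the dimension to at most $2d+1$, and
doubles the number of oracle calls. Given a horizon $T\ge3$ and
$\delta\in(0,1)$, put
\[
  D=d\log(eT)+\log(1/\delta).
\]
By Fact~\ref{fact:vc}(a), there is a set $\cG\subseteq\cH$ with
$\log|\cG|\le CD$ such that every $h\in\cH$ has some $g\in\cG$ with
$P(h\ne g)\le1/T$. We fix $\cG$ once and for all. The algorithm never uses it.

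Given inputs $X_1,\dots,X_n$ and weights $w\in\R^n$, define the \emph{score} of
an auditor and the \emph{gap} at an input by
\[
  S_w(h)=\sum_{s\le n}w_sh(X_s),\qquad
  \Gamma_w(x)=\frac12\Bigl|\max_{h:\,h(x)=1}S_w(h)-\max_{h:\,h(x)=-1}S_w(h)\Bigr|.
\]
Both maxima exist, because $\cH=-\cH$ and $S_w$ takes finitely many values. The
letter $\xi$ denotes a Laplace variable, with density $e^{-|\xi|}/2$, or a
vector of independent Laplace variables. The gap controls the effect of one
more noisy weight.

\begin{lemma}[One step]
\label{lem:step}
If $h^*$ maximizes $S_w$, then for all $x\in\cX$ and $z\in\{\pm1\}$,
\[
  \E_\xi\max_{h}\bigl\{S_w(h)+(z+\xi)h(x)\bigr\}
  \le S_w(h^*)+z\,h^*(x)+e^{1-\Gamma_w(x)}.
\]
\end{lemma}

\begin{proof}
The best auditor with the opposite label at $x$ has score
$S_w(h^*)-2\Gamma_w(x)$. So the maximum equals
\[
  S_w(h^*)+(z+\xi)h^*(x)+2\bigl(-(z+\xi)h^*(x)-\Gamma_w(x)\bigr)_+ .
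\]
By symmetry, the last term has mean at most $2\,\E(\xi+1-\Gamma_w(x))_+$. This
is at most $e^{1-\Gamma_w(x)}$, since $\Pr\{\xi>r\}\le e^{-r}/2$ for every
real $r$.
\end{proof}

Small gaps are rare at a fresh input, even for feedback chosen after the sample
is seen.

\begin{proposition}[Stability]
\label{prop:stab}
Let $X_1,\dots,X_T$ be independent draws from $P$. With probability at least
$1-\delta/8$, for all $0\le n<T$ and all $z\in\{\pm1\}^n$,
\[
  \E_{\xi}\,\E_{X\sim P}\,e^{-\Gamma_{z+\xi}(X)}\le C\sqrt{\frac{D}{n+1}}\,\log T .
\]
\end{proposition}

The proof, in Appendix~\ref{app:stab}, bounds the same average over
$X_1,\dots,X_n$ by an exact calculation, and transfers the bound to $P$ by
sample compression.

\section{Multicalibration}
\label{sec:mc}

This section presents the forecaster (Section~\ref{sec:alg}), bounds its error
on the sample (Section~\ref{sec:online}) and on the population
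(Section~\ref{sec:batch}), and then proves the lower bound
(Section~\ref{sec:lb}).

\subsection{The algorithm}
\label{sec:alg}

Let $K=\lceil4/\eps\rceil$, $\Lambda=\{0,1/K,\dots,1\}$, and $m=K+1$. For a
large absolute constant $C_0$, let $T\ge3$ and $L$ be the least integers with
\begin{equation}
  \label{eq:params}
  T\ge C_0\,mD\,\eps^{-2}\log^2T,\qquad L\ge C_0\,m\,\eps^{-2}\log(2m).
\end{equation}
Thus $T=\wtO((d+\log(1/\delta))/\eps^3)$ and $L=\wtO(\eps^{-3})$.

For $\mu\in[0,1]$ and $u\in[0,1)$, write $[\mu]_u=\lfloor K\mu+u\rfloor/K$.
This is a point of $\Lambda$ within $1/K$ of $\mu$. For $a:\Lambda\to\R$ and
uniform $u$, the function $\mu\mapsto\E_u\,a([\mu]_u)$ is the piecewise linear
interpolation of $a$. Given a closed interval $I\subseteq[0,1]$, let
$\Root(a,I)$ be the least zero of this function in $I$. If there is none, take
the left endpoint of $I$ when the function is positive on $I$, and the right
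endpoint when it is negative. In each case $\mu=\Root(a,I)$ satisfies
\begin{equation}
  \label{eq:root}
  (\mu-y)\,\E_u\,a([\mu]_u)\le0\qquad\text{for all }y\in I.
\end{equation}

Algorithm~\ref{alg:main} takes a closed interval $I_x\subseteq[0,1]$ for each
input $x$. We assume that these intervals are fixed in advance and that
$\fs(x)\in I_x$. For a randomized predictor we simply take $I_x=[0,1]$. Shorter
intervals are needed only in Section~\ref{sec:det}.

\begin{algorithm}[ht]
\caption{\textsc{RandomSigns}: forecasting against random sign patterns}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \For{$i=1,\dots,L$}
    \State draw a uniform $\sigma^i\in\{\pm1\}^\Lambda$ and a Laplace vector
      $\xi^i\in\R^{t-1}$
    \State get $h^i$ from the oracle, with weight $Z_s\sigma^i(V_s)+\xi^i_s$ on
      $X_s$ for each $s<t$
  \EndFor
  \State define $a_t(x,v)=\frac1L\sum_ih^i(x)\sigma^i(v)$ and
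    $\mu_t(x)=\Root(a_t(x,\cdot),I_x)$
  \State take a new sample $(X_t,Y_t)$
  \State set $V_t=[\mu_t(X_t)]_u$ for a fresh uniform $u\in[0,1)$
  \State with fresh randomness, draw $Z_t\in\{\pm1\}$ with mean
    $\mu_t(X_t)-Y_t$
\EndFor
\State \Return the functions $\mu_1,\dots,\mu_T$
\end{algorithmic}
\end{algorithm}

\subsection{Online guarantee}
\label{sec:online}

For $h\in\cH$, define $b_h\in\R^\Lambda$ by
$b_h(v)=\sum_{t\le T}Z_t\,h(X_t)\one\{V_t=v\}$.

\begin{theorem}[Online guarantee]
\label{thm:online}
With probability at least $1-\delta/4$,
\[
  \sup_{h\in\cH}\|b_h\|_1
  \le C\sqrt m\,\Bigl(T\sqrt{\log(2m)/L}+\sqrt{TD}\,\log T\Bigr).
\]
\end{theorem}

\begin{proof}
With $\sigma$ uniform in $\{\pm1\}^\Lambda$, consider the potential
\[
  \Phi_t=\E_{\sigma,\xi}\ \max_{h\in\cH}\ \sum_{s\le t}
  \bigl(Z_s\sigma(V_s)+\xi_s\bigr)h(X_s),\qquad\Phi_0=0 .
\]

\emph{The potential bounds the biases.} Fix $h$. By Jensen's inequality in
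$\xi$, the symmetry $\cH=-\cH$, and Fact~\ref{fact:mom}(a),
\begin{equation}
  \label{eq:khin}
  \Phi_T\ge\E_\sigma|\langle\sigma,b_h\rangle|
  \ge\frac{\|b_h\|_2}{2}\ge\frac{\|b_h\|_1}{2\sqrt m}.
\end{equation}

\emph{The potential grows slowly.} Fix $t$ and write
$w=(Z_s\sigma(V_s)+\xi_s)_{s<t}$. Let $h_w$ be the oracle's answer on $w$, and
let $\bar a_t(x,v)$ be the mean of $h_w(x)\sigma(v)$ over $\sigma$, $\xi$, and
the oracle's randomness. Apply Lemma~\ref{lem:step} with $x=X_t$ and
$z=Z_t\sigma(V_t)$, and average. This gives $\Phi_t-\Phi_{t-1}\le W_t$, where
\[
  W_t=Z_t\,a_t(X_t,V_t)+Z_t\,(\bar a_t-a_t)(X_t,V_t)
  +\E_{\sigma,\xi}\,e^{1-\Gamma_w(X_t)} .
\]
We bound the mean of each term given the first $t-1$ rounds.
\begin{itemize}[leftmargin=2em]
\item Given also $a_t$ and $X_t$, the variables $Z_t$ and $V_t$ are
  independent, and $Z_t$ has mean $\mu_t(X_t)-\fs(X_t)$. By \eqref{eq:root}
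  with $y=\fs(X_t)$, the first term has nonpositive mean.
\item Given also $X_t$, each $a_t(X_t,v)$ is an average of $L$ independent
  signs with mean $\bar a_t(X_t,v)$. The second term is at most
  $\max_v|(\bar a_t-a_t)(X_t,v)|$, whose mean is at most $\sqrt{2\log(2m)/L}$
  by Fact~\ref{fact:mom}(b).
\item On the event of Proposition~\ref{prop:stab}, the third term has mean at
  most $C\sqrt{D/t}\,\log T$. Indeed, that event covers the vectors
  $z=(Z_s\sigma(V_s))_{s<t}$ for all $\sigma$ at once.
\end{itemize}
Since $|W_t|\le1+e$, Azuma's inequality shows that, with probability at least
$1-\delta/8$, the sum $\sum_tW_t$ exceeds the sum of the conditional means by
at most $C\sqrt{TD}$. On both events,
$\Phi_T\le T\sqrt{2\log(2m)/L}+C\sqrt{TD}\,\log T$. Now use \eqref{eq:khin}.
\end{proof}

\subsection{From online to batch}
\label{sec:batch}

A \emph{seed} is a pair $\omega=(t,u)\in[T]\times[0,1)$. For a seed $\omega$,
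an auditor $g\in\cG$, and a pattern $\sigma\in\{\pm1\}^\Lambda$, put
\[
  p_\omega(x)=[\mu_t(x)]_u,\qquad
  \psi_{g,\sigma}(x,\omega)=g(x)\,\sigma(p_\omega(x))\,\bigl(\mu_t(x)-\fs(x)\bigr).
\]
Both of our predictors have the form $V=p_\omega(X)$. The seed is uniform and
drawn afresh for the randomized predictor, and it is a function of $X$ for the
deterministic one. In \eqref{eq:signed}, replacing $h$ by a nearby $g\in\cG$
costs at most $2/T$, and replacing $V-\fs(X)$ by $\mu_t(X)-\fs(X)$ costs at
most $1/K$. Each cost is at most $\eps/4$, so in both cases
\begin{equation}
  \label{eq:reduce}
  \MC\le\max_{g\in\cG,\,\sigma}\E\,\psi_{g,\sigma}(X,\omega)+\frac\eps2 .
\end{equation}

\begin{corollary}[Batch guarantee]
\label{cor:batch}
With probability at least $1-\delta/2$, the output of
Algorithm~\ref{alg:main} satisfies $\E\,\psi_{g,\sigma}(X,\omega)\le\eps/4$ for
all $g\in\cG$ and all $\sigma$, where $\omega$ is uniform and independent of
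$X\sim P$.
\end{corollary}

\begin{proof}
We have $\langle\sigma,b_g\rangle=\sum_tZ_t\,g(X_t)\sigma(V_t)$. Given
everything that precedes the sample $(X_t,Y_t)$, the $t$th term has mean
$\E_{X,u}\,\psi_{g,\sigma}(X,(t,u))$. These means add up to
$T\,\E\,\psi_{g,\sigma}(X,\omega)$. By Azuma's inequality and a union bound
over the $2^m|\cG|$ pairs $(g,\sigma)$, with probability at least $1-\delta/4$
every pair satisfies
\[
  \E\,\psi_{g,\sigma}(X,\omega)\le\frac{\|b_g\|_1}{T}+C\sqrt{\frac{D+m}{T}} .
\]
On the event of Theorem~\ref{thm:online}, the right side is at most
$C\eps/\sqrt{C_0}$ by \eqref{eq:params}. Take $C_0$ large.
\end{proof}

\subsection{Optimality among black-box learners}
\label{sec:lb}

Let $\eps\le1/512$, and let $q,M\ge1$ be integers. Set
\[
  J=\Bigl\lfloor\frac1{512\eps}\Bigr\rfloor,\qquad
  \Delta=\frac1{4J}\ge128\eps,\qquad
  k=\Bigl\lceil\frac5\eps\Bigr\rceil,\qquad
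  \rho=\frac1{100\,qkM}.
\]

\paragraph{The distribution.}
The input is uniform on $\cX=[J]\times[M]$, a table with $J$ rows and $M$
columns. Each input $x$ in row $j$ has a \emph{level} $\ell(x)\in\{2j-1,2j\}$.
The outcome at $x$ is Bernoulli with mean $c_{\ell(x)}$, where
$c_l=1/4+l\Delta\in[1/4,3/4]$ for $l\in[2J]$.

\paragraph{The class.}
There is a set $\cN\subseteq\{\pm1\}^J$ of size at most $(CJ/\rho)^2$ such
that, for uniform $\tau\in\{\pm1\}^J$,
\begin{equation}
  \label{eq:net}
  \Pr_\tau\Bigl\{\langle w,\tau\rangle>\max_{a\in\cN}\langle w,a\rangle\Bigr\}\le\rho
  \qquad\text{for every }w\in\R^J .
\end{equation}
This is a net for halfspaces in the sense of \citet{hw}. To obtain it, draw
$N$ uniform sign vectors. Halfspaces have VC dimension $J+1$, so by
Fact~\ref{fact:vc}(b), with probability at least $1/2$, every halfspace that
contains none of the vectors has mass at most
$CJ\log(eN)/N\le2CJ/\sqrt N$. The event in \eqref{eq:net} is such a halfspace.

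The \emph{decoy class} $\cH_0=\cN^M$ consists of the auditors all of whose
columns lie in $\cN$. For $\theta\in\{\pm1\}^{2J}$, the \emph{planted auditor}
$h_\theta$ is given by $h_\theta(x)=\theta_{\ell(x)}$. The class is
\[
  \cH=\cH_0\cup\{h_{\theta^1},\dots,h_{\theta^k}\}.
\]
Its VC dimension is at most $\log_2(|\cN|^M+k)\le CM\log(qM/\eps)$. Fix a
deterministic oracle for $\cH_0$. The oracle for $\cH$ gives the same answer
unless a planted auditor scores strictly more, in which case it returns the
first best planted auditor.

For a randomized predictor $Q$, let
$\miss(Q)=\Pr\{|V-c_{\ell(X)}|\ge\Delta/2\}$. Let $F_Q(\theta)\in[0,1]$ be the
sum in \eqref{eq:mc} for the auditor $h_\theta$.

\begin{lemma}[A planted auditor detects misses]
\label{lem:detect}
For all levels $\ell$, every $Q$, and uniform $\theta$, we have
$\E_\theta F_Q(\theta)\ge\Delta\,\miss(Q)/(2\pi)$.
\end{lemma}

\begin{proof}
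Let $P_{v,l}=\Pr\{V=v,\ \ell(X)=l\}$, and define $\beta_v\in\R^{2J}$ by
$\beta_v(l)=P_{v,l}(v-c_l)$. Then
$F_Q(\theta)=\sum_v|\langle\theta,\beta_v\rangle|$. The means $c_l$ are spaced
$\Delta$ apart, so the Cauchy--Schwarz inequality and Fact~\ref{fact:mom}(a)
give, for each $v$,
\[
  \sum_{l:\,|v-c_l|\ge\Delta/2}P_{v,l}
  \le\|\beta_v\|_2\Bigl(\sum_{i\ge0}\frac{2}{(i+\frac12)^2\Delta^2}\Bigr)^{1/2}
  =\frac\pi\Delta\|\beta_v\|_2
  \le\frac{2\pi}\Delta\,\E_\theta|\langle\theta,\beta_v\rangle| .
\]
Sum over $v$.
\end{proof}

\begin{theorem}[Black-box lower bound]
\label{thm:lb}
For every $q$-query black-box ERM learner with $n\le J^3M/20$ samples, there
are $\ell$ and $\theta^1,\dots,\theta^k$ for which its output has $\MC>\eps$
with probability greater than $1/3$.
\end{theorem}

\begin{proof}
Draw the levels and the vectors $\theta^1,\dots,\theta^k$ independently and
uniformly. The \emph{decoy run} is the run of the learner with the oracle for
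$\cH_0$, on the same sample and with the same coins as the real run. Let $Q$ be
its output. The levels and the decoy run are jointly independent of
$\theta^1,\dots,\theta^k$.

\emph{The two runs coincide.} Condition on the levels and the decoy run.
Different rows use different levels, so each column of each planted auditor is
uniform in $\{\pm1\}^J$. View a query as a $J\times M$ table of weights. Since
$\cH_0$ is a product, a planted auditor can strictly beat $\cH_0$ only if one
of its columns strictly beats $\cN$ on the corresponding column of weights. By
\eqref{eq:net}, this happens for some query of the decoy run with probability
at most $qkM\rho=0.01$. Otherwise, by induction on the queries, the real run
receives the same answers and also outputs $Q$.

\emph{The decoy run misses often.} We use Assouad's argument \citep[see][]{yu}.
Fix an input $x$ and the levels of all other inputs. The Kullback--Leibler
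divergence between Bernoulli laws with means $a,b\in[1/4,3/4]$ is at most
$16(a-b)^2/3$. Hence the two choices of $\ell(x)$ give laws of the sample with
divergence at most
\[
  \frac n{JM}\cdot\frac{16\Delta^2}{3}=\frac n{3J^3M}\le\frac1{60}.
\]
By Pinsker's inequality, their total variation distance is below $0.1$. No
prediction is at distance less than $\Delta/2$ from both candidate means. So,
on average over $\ell(x)$, a draw from $Q_x$ misses with probability at least
$(1-0.1)/2$. Thus $\E\,\miss(Q)\ge0.45$. As $\miss(Q)\le1$, we get
$\Pr\{\miss(Q)\ge0.1\}\ge0.35/0.9>0.38$.

\emph{The misses are detected.} Condition on levels and a decoy run with
$\miss(Q)\ge0.1$. Lemma~\ref{lem:detect} gives
$\E_\theta F_Q(\theta)\ge12.8\,\eps/(2\pi)>2\eps$. As $F_Q\le1$, it follows
that $\Pr_\theta\{F_Q(\theta)>\eps\}\ge\eps$. So some planted auditor witnesses
$\MC>\eps$, except with probability $(1-\eps)^k\le e^{-5}<0.01$.

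Altogether, the real run fails with probability at least $0.38-0.01-0.01>1/3$.
Some fixed choice of $\ell,\theta^1,\dots,\theta^k$ does at least as badly as
this average.
\end{proof}

\section{Deterministic predictors and the main theorem}
\label{sec:det}

We return to the upper bound and fix the seed on each cell of a partition, as
\citet{nr} do. A light cell contributes little to the resulting fluctuation. A
heavy cell is a single input whose mean can be estimated well, so its residual
is small. The set $\cG$ is finite, so Hoeffding's inequality suffices for the
analysis.

\subsection{Cells, intervals, and rounding}

Suppose that $\cX$ has a computable total order. Let $N$ be the least positive
integer with $N\ge C_0(D+m)\lambda/\eps^2$, where $\lambda=\log(16N/\delta)$.
The predictor is built in three steps.
\begin{enumerate}[leftmargin=2em]
\item Draw $N$ samples. The \emph{cells} are the distinct sampled inputs, as
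  singletons, and the open order intervals between and beyond them. Let $n_R$
  be the number of samples in the cell $R$.
\item If $R=\{x\}$ is a sampled input with average outcome $\hat y$, let
  $I_x=\{y\in[0,1]:|y-\hat y|\le\sqrt{\lambda/n_R}\}$. For every other input,
  let $I_x=[0,1]$. Run Algorithm~\ref{alg:main} with these intervals on $T$
  new samples.
\item Draw an independent uniform seed $\omega_R$ for each cell $R$, and output
  the predictor that equals $p_{\omega_R}$ on $R$.
\end{enumerate}

\begin{proposition}[Deterministic predictor]
\label{prop:det}
With probability at least $1-\delta$, this predictor has $\MC\le\eps$.
\end{proposition}

\begin{proof}
Condition on the first $N$ inputs and apply Hoeffding's inequality at each
distinct one. Except with probability $2Ne^{-2\lambda}\le\delta/8$, we have
$\fs(x)\in I_x$ for all $x$. Order intervals have VC dimension at most two, so
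by Fact~\ref{fact:vc}(b), except with probability $\delta/8$, every cell has
$NP(R)\le2n_R+C\lambda$. Fix $N$ samples with both properties.

On a cell $R$, the intervals have length at most
$r_R=\min\{1,2\sqrt{\lambda/n_R}\}$, read as $1$ if $n_R=0$. Both $\mu_t(x)$
and $\fs(x)$ lie in $I_x$, so $|\psi_{g,\sigma}|\le r_R$ on $R$. Moreover,
$P(R)r_R^2\le C\lambda/N$, and therefore
\[
  \sum_RP(R)^2r_R^2\le\frac{C\lambda}N .
\]
Fix an output of Algorithm~\ref{alg:main} that satisfies
Corollary~\ref{cor:batch}, which excludes probability at most $\delta/2$. For
our predictor, the expectation in \eqref{eq:reduce} is
\[
  \sum_R\E_X\bigl[\one\{X\in R\}\,\psi_{g,\sigma}(X,\omega_R)\bigr].
\]
As a function of the seeds, this is a sum of independent terms bounded in
absolute value by $P(R)r_R$. Its mean is at most $\eps/4$ by
Corollary~\ref{cor:batch}. Apply Hoeffding's inequality and a union bound over
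$(g,\sigma)$. Except with probability $\delta/4$, all these sums are at most
$\eps/4+C\sqrt{(D+m)\lambda/N}$, which is at most $\eps/2$ for large $C_0$. Now
use \eqref{eq:reduce}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part~(a).} For a randomized predictor, run Algorithm~\ref{alg:main} with
$I_x=[0,1]$ and predict $p_\omega(x)$ with a fresh uniform seed. By
Corollary~\ref{cor:batch} and \eqref{eq:reduce}, its error is at most $\eps$
with probability at least $1-\delta$. For a deterministic predictor, use
Proposition~\ref{prop:det}. Either construction takes at most
$T+N=\wtO((d+\log(1/\delta))/\eps^3)$ samples and at most
$2TL=\wtO((d+\log(1/\delta))/\eps^6)$ calls to the original oracle.

\emph{Part~(b).} Take $M=\lfloor d/(C_1\log(qd/\eps))\rfloor$, so that
$1\le M\le d$. For large $C_1$, every class of Section~\ref{sec:lb} has VC
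dimension at most $CM\log(qM/\eps)\le d$. By Theorem~\ref{thm:lb}, a learner
that succeeds on all of them with probability at least $2/3$ has
$n>J^3M/20\ge c\,d/(\eps^3\log(qd/\eps))$.
\end{proof}

\begin{remark}[Representation of the output]
\label{rem:output}
Training takes polynomially many operations besides the oracle calls. Each
$\mu_t$ is stored as $L=\wtO(\eps^{-3})$ oracle answers with their sign
patterns. A prediction evaluates one $\mu_t$, which takes $L$ auditor
evaluations, $O(mL)$ further operations, and no oracle calls. The deterministic
predictor also stores the $N$ sorted inputs, their intervals, and the seeds. It
finds the cell of an input by binary search.
\end{remark}

\begin{remark}[Approximate oracles]
Part~(a) still holds if the oracle's score may fall short of the maximum by
$1$. Such an answer can differ from a maximizer at $x$ only when
$\Gamma_w(x)\le1/2$. So in Lemma~\ref{lem:step} we may replace $h^*(x)$ by the
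value of that answer, provided we triple the last term. Nothing else in the
proof uses the accuracy of the oracle.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The two bounds have a common explanation. With polynomially many ERM calls, a
learner can handle a typical sign pattern, and a typical pattern measures the
$\ell_2$ norm of the biases. Returning to the $\ell_1$ norm costs a factor
$\sqrt m$ in accuracy, hence a factor $m\approx1/\eps$ in samples. The lower
bound shows that the rare patterns that would save this factor can be hidden
from the learner.

Some questions of \citet{oko} remain untouched. We have not reduced the
exponent in the number of oracle calls, and the deterministic predictor still
needs an order on the inputs. Our potential uses one auditor for all predicted
values, so it does not give an oracle-efficient $\wtO(d/\eps^3)$ bound for swap
multicalibration. Finally, our lower bound is silent when $d$ is below a
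multiple of $\log(q/\eps)$.

\paragraph{Use of AI tools.}
This paper, including its proofs, was produced by Claude, an AI system made by
Anthropic. It has not been independently verified.

\appendix

\section{Stability of the perturbed leader}
\label{app:stab}

This appendix proves Proposition~\ref{prop:stab}, following the plan of
\citet{bh}. Lemma~\ref{lem:in} treats the observed inputs, and
Lemma~\ref{lem:out} passes from them to the population. We use the notation of
Section~\ref{sec:leaders}, and $1\le n<T$ in both lemmas.

\subsection{Gaps at the observed inputs}

\begin{lemma}[Observed gaps]
\label{lem:in}
For all fixed $X_1,\dots,X_n$ and $z\in\{\pm1\}^n$,
\[
  \E_\xi\sum_{s\le n}e^{-\Gamma_{z+\xi}(X_s)}\le\sqrt{nD}.
\]
\end{lemma}

\begin{proof}
Let $h_\xi$ maximize $S_{z+\xi}$. Fix $s$ and all the noise except $\xi_s$. The
best score with $h(X_s)=1$ minus the best score with $h(X_s)=-1$ equals
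$2(\xi_s-a)$ for a constant $a$. Hence $\Gamma_{z+\xi}(X_s)=|\xi_s-a|$ and,
almost surely, $h_\xi(X_s)=\sgn(\xi_s-a)$. Integrating against the Laplace
density gives
\[
  \E\bigl[\xi_s\sgn(\xi_s-a)\bigr]=(1+|a|)\,e^{-|a|}=2\,\E\,e^{-|\xi_s-a|}.
\]
So the left side of the lemma equals $\frac12\E\sum_s\xi_sh_\xi(X_s)$. There
are at most $e^D$ labelings of the inputs by Fact~\ref{fact:vc}(a). Applying
Fact~\ref{fact:mom}(b) conditionally on $|\xi_1|,\dots,|\xi_n|$, and using
$\E\xi_s^2=2$, we obtain
\[
  \frac12\,\E\max_h\sum_s\xi_sh(X_s)\le\frac12\sqrt{2D}\;\E\|\xi\|_2\le\sqrt{nD}.
  \qedhere
\]
\end{proof}

\subsection{Gaps at a fresh input}

\begin{lemma}[Compression]
\label{lem:out}
With probability at least $1-\delta/(8T^2)$ over $X_1,\dots,X_n$ and $\xi$, for
all $z\in\{\pm1\}^n$ and all $r\ge0$,
\begin{equation}
  \label{eq:out}
  n\,P(\Gamma_{z+\xi}\le r)
  \le C\bigl(\#\{s\le n:\Gamma_{z+\xi}(X_s)\le r\}+D\bigr)\log T .
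\end{equation}
\end{lemma}

\begin{proof}
We reconstruct the set of nearly best auditors from a short description,
without looking at a random subset $B$ of the inputs. Those inputs then serve
as a test sample. Let $\zeta=\delta/(16T^2)$.

\emph{Descriptions.} A description is a tuple $(g,A,z_A,y)$ with $g\in\cG$,
$A\subseteq[n]$, and $z_A,y\in\{\pm1\}^A$. Together with the inputs and the
noise, it defines
\begin{align*}
  B&=\{s\in[n]\setminus A:\ \xi_sg(X_s)\le-1\},\\
  \cL&=\Bigl\{h\in\cH:\ h(X_s)=g(X_s)\text{ for all }s\notin A\cup B,\ \
     \sum_{s\in A}(z_s+\xi_s)\bigl(h(X_s)-y_s\bigr)\ge0\Bigr\},\\
  U&=\{x\in\cX:\ h(x)\ne g(x)\text{ for some }h\in\cL\}.
\end{align*}
Call the description \emph{clean} if $X_s\notin U$ for every $s\in B$.

\emph{Clean descriptions have small $U$.} Fix a description. By symmetry, the
products $\xi_sg(X_s)$ are independent Laplace variables, independent of the
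inputs. In particular, each $s\notin A$ joins $B$ independently with
probability $\alpha=1/(2e)$. Condition on these products and on
$(X_s)_{s\notin B}$. This determines $U$ and leaves $(X_s)_{s\in B}$
independent with law $P$. Therefore, for $\eta\in[0,1]$,
\[
  \Pr\{\text{clean and }P(U)>\eta\}\le\E(1-\eta)^{|B|}
  =(1-\alpha\eta)^{n-|A|}\le e^{|A|-\alpha\eta n},
\]
and the probability is zero for $\eta>1$. Choose $\eta$ so that the last
expression equals $(4n)^{-|A|}\zeta/(e|\cG|)$. Since
$\sum_j\binom nj4^j(4n)^{-j}=(1+1/n)^n\le e$, a union bound shows that, with
probability at least $1-\zeta$, every clean description satisfies
\begin{equation}
  \label{eq:clean}
  \alpha\,nP(U)\le|A|\log(4en)+\log(e|\cG|/\zeta)\le C(|A|\log T+D).
\end{equation}
The sets $\{h\ne g\}$ with $h,g\in\cH$ have at most $(en)^{2d}$ patterns on any
$n$ points. So by Fact~\ref{fact:vc}(b), with probability at least $1-\zeta$,
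any two auditors with $P(h\ne g)\le1/T$ differ at no more than $CD$ of
$X_1,\dots,X_n$. Assume both events.

\emph{The nearly best auditors have a clean description.} Given $z$ and $r$,
put $w=z+\xi$. Let $h^*$ maximize $S_w$, and take $g\in\cG$ with
$P(h^*\ne g)\le1/T$. Let
\[
  \cL^*=\{h\in\cH:S_w(h)\ge S_w(h^*)-2r\},\qquad
  U^*=\{\Gamma_w\le r\}\cup\{h^*\ne g\}.
\]
The members of $\cL^*$ take both labels at $x$ exactly when
$\Gamma_w(x)\le r$. Hence $U^*$ is the set of inputs at which some member of
$\cL^*$ differs from $g$. Let $A=\{s\le n:X_s\in U^*\}$, let $h_0$ have the
lowest score in $\cL^*$, and let $y=(h_0(X_s))_{s\in A}$.

We claim that the description $(g,A,z_A,y)$ has $\cL=\cL^*$. Every $h\in\cL^*$
agrees with $g$, and so with $h_0$, at the indices outside $A$. As
$S_w(h)\ge S_w(h_0)$, it belongs to $\cL$. Conversely, if $h\in\cL$, then
\[
  S_w(h)-S_w(h_0)=\sum_{s\in A}w_s\bigl(h(X_s)-y_s\bigr)
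  +\sum_{s\in B}w_s\bigl(h(X_s)-g(X_s)\bigr).
\]
The first sum is nonnegative by the definition of $\cL$. For $s\in B$ we have
$w_sg(X_s)\le1+\xi_sg(X_s)\le0$, so $w_sg(X_s)=-|w_s|$, and the second sum is
nonnegative too. Thus $h\in\cL^*$, which proves the claim.

It follows that $U=U^*$. The description is clean because $B$ is disjoint from
$A$. Finally, $U\supseteq\{\Gamma_w\le r\}$ and
$|A|\le\#\{s\le n:\Gamma_w(X_s)\le r\}+CD$, so \eqref{eq:clean} gives
\eqref{eq:out}.
\end{proof}

\subsection{Proof of the stability bound}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
The bound is trivial for $n\le D$, so fix $n$ with $D<n<T$. By
Lemma~\ref{lem:out} and Markov's inequality, with probability at least
$1-\delta/(8T)$ the inputs are such that the conclusion of that lemma fails
with probability at most $1/T$ over $\xi$. Fix such inputs and any $z$. Since
$\int_0^\infty\one\{\Gamma\le r\}\,e^{-r}\,dr=e^{-\Gamma}$, integrating
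\eqref{eq:out} against $e^{-r}\,dr$ and averaging over $\xi$ gives
\[
  n\,\E_\xi\E_X\,e^{-\Gamma_{z+\xi}(X)}
  \le C\Bigl(\E_\xi\sum_{s\le n}e^{-\Gamma_{z+\xi}(X_s)}+D\Bigr)\log T+\frac nT .
\]
By Lemma~\ref{lem:in} and $D<n$, the right side is at most
$C\sqrt{nD}\,\log T$. Divide by $n$, and take a union bound over $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2005)]{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Buzaglo and Hazan(2026)]{bh}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial
outputs. arXiv:2609.33760, 2026.

\bibitem[Collina et~al.(2026a)]{clnr-online}
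N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem[Collina et~al.(2026b)]{clnr}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Foster and Vohra(1998)]{fv}
D.~P. Foster and R.~V. Vohra.
Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.

\bibitem[Haussler(1995)]{haussler}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.

\bibitem[Haussler and Welzl(1987)]{hw}
D.~Haussler and E.~Welzl.
$\varepsilon$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem[Hazan and Koren(2016)]{hk}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning.
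In \emph{STOC}, 2016.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: calibration for the (computationally-identifiable) masses.
In \emph{ICML}, 2018.

\bibitem[Kakade and Foster(2008)]{kf}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium.
\emph{Journal of Computer and System Sciences}, 74:115--130, 2008.

\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[Noarov and Roth(2026)]{nr}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction.
arXiv:2606.20557, 2026.

\bibitem[Okoroafor(2026a)]{oko}
P.~Okoroafor.
The sample complexity of multicalibration with an ERM oracle.
arXiv:2610.14363, 2026.

\bibitem[Okoroafor(2026b)]{oko2}
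P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle.
arXiv:2610.15916, 2026.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem[Voitovych et~al.(2026)]{vbrs}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning.
arXiv:2610.10499, 2026.

\bibitem[Vovk et~al.(2005)]{vts}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem[Yu(1997)]{yu}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\end{document}
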